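\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,thm-restate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\a{\mathbf{a}}\def\g{\mathbf{g}}\def\p{\mathbf{p}}\def\u{\mathbf{u}}
\def\v{\mathbf{v}}\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}
\def\E{\mathbf{E}}\def\G{\mathbf{G}}\def\Q{\mathbf{Q}}\def\U{\mathbf{U}}
\def\V{\mathbf{V}}\def\X{\mathbf{X}}\def\bt{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tT}{\tilde{\Theta}}
\DeclareMathOperator{\ap}{ap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\title{Lower Bounds for Importance Sampling from the Zeros of the Gradient}
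\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahabadi, Woodruff and Zhou state that one pass and $\tO(Td^2)$ space suffice for $T$ steps of importance-sampled stochastic gradient descent (SGD) in dimension $d$, whenever the regression loss has a continuous piecewise linear derivative. We show that the space depends on the zeros of this derivative, and even on the arithmetic relations among them. If the zeros are $0,\pm1,\ldots,\pm m$, the optimal space is $\tT(Td^{2m+2})$. If they are $0,\pm\theta_1,\ldots,\pm\theta_m$ with the $\theta_i$ rationally independent, then on a bounded domain it is $\tT(Td^4)$ for every $m\ge1$. If they fill an interval, essentially the whole input must be stored. Thus the stated bound is attainable exactly when $0$ is the only zero. Up to a factor $T^{o(1)}$, the bound $Td^{2m+2}$ applies to every unbiased gradient estimator of comparable variance. We also find the optimal space for every weight that changes by a bounded factor when the residual doubles, and for sampling Hessians of polynomial losses.
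\end{abstract}

\section{Introduction}
Let rows $\a_1,\ldots,\a_n\in\mathbb{R}^d$ and labels $b_1,\ldots,b_n$ arrive in a stream, and consider the objective
\[\mathcal{L}(\x)=\sum_{i=1}^n M(\ip{\a_i}{\x}-b_i).\]
The measure function $M$ is even and non-decreasing on $[0,\infty)$, and we write $\psi=M'$. SGD with importance sampling selects row $i$ with probability proportional to the length $\|\a_i\|_2\,|\psi(\ip{\a_i}{\x}-b_i)|$ of its gradient. These probabilities move with $\x$, so a direct implementation reads the data once per step.

Mahabadi, Woodruff and Zhou~\cite{MWZ22} proposed to serve all $T$ steps from a sketch built in one pass. Their main result, Theorem 1.4 there, states a space bound of $\tO(Td^2)$ whenever $\psi$ is continuous and piecewise linear. We call such an $M$ \emph{piecewise quadratic}, assuming finitely many pieces and $\psi\not\equiv0$. We ask for the best possible space bound for each loss. The answer turns on the zero set $Z=\{r:\psi(r)=0\}$, which is symmetric and contains $0$.

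\begin{example}
For least squares and the Huber loss, $Z=\{0\}$. For Hampel's three-part estimator, and for the convex loss $\max(0,|r|-1)^2$ of support vector regression, $Z$ contains an interval.
\end{example}
\begin{example}\label{ex:stair}
Every finite symmetric set $Z\ni0$ occurs: take $\psi_Z(r)=\sgn(r)\min(1,\dist(r,Z))$. The resulting loss is $1$-Lipschitz, $1$-smooth and strictly increasing in $|r|$. It is a Huber loss that levels off momentarily at each point of $Z$.
\end{example}

A \emph{sampler} answers $T$ adaptive queries $\x$ with $\|\x\|_2\le R$, each by a possibly noisy row drawn from roughly the importance distribution. Rows have norm at most $1$. Section~\ref{sec:prelim} gives the definitions and the standing assumptions on the parameters. Let $\ap(Z)$ be the length of the longest arithmetic progression in $Z$.

\begin{restatable}{theorem}{thmzeros}\label{thm:zeros}
Let $M$ be piecewise quadratic, and let $S$ be the least number of bits used by a one-pass sampler for its gradients. If $Z$ is finite, assume $n\ge Td^{|Z|}$.
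\begin{enumerate}
\item If $Z$ contains an interval, then $S=\tT(nd)$.
\item If $Z$ is finite, then $S=\Omega(Td^{\ap(Z)+1})$ and $S=\tO(Td^{|Z|+1})$. In particular, $S=\tT(Td^{2m+2})$ for $Z=\{0,\pm1,\ldots,\pm m\}$.
\item If $Z=\{0,\pm\theta_1,\ldots,\pm\theta_m\}$, where $m\ge1$ and the $\theta_i$ are linearly independent over $\mathbb{Q}$, and $R$ is constant, then $S=\tT(Td^4)$.
\item If $Z=\{0,\pm1,\pm\sqrt2\}$ and $\psi$ is bounded, then $S=\tO(Td^{4.5})$ for every $R\le n^{O(1)}$.
\end{enumerate}
\end{restatable}

So an arbitrarily small perturbation of the zeros can lower the exponent of $d$ from $2m+2$ to $4$. By part 4, the dependence on arithmetic persists on large domains: the zeros $0,\pm1,\pm2$ cost $Td^6$, while $0,\pm1,\pm\sqrt2$ cost at most $Td^{4.5}$.

If $Z\ne\{0\}$, then $\ap(Z)\ge3$ by symmetry. Hence \cite[Theorem 1.4]{MWZ22} needs the additional hypothesis $Z=\{0\}$, and without it no fixed power of $d$ suffices. Its proof uses a bound of $O(d\log n)$ on the sum of the sensitivities, which is derived for the least squares gradient and fails for the losses above. For least squares and the Huber loss, our space bound agrees with theirs.

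One might hope to avoid the lower bound by not sampling at all. For least squares, for instance, $O(d^2)$ words give exact gradients for any number of steps. We therefore also consider \emph{gradient oracles}, which may return any unbiased estimate whose second moment is within a constant factor of that of importance sampling.

\begin{restatable}{theorem}{thmoracle}\label{thm:oracle}
Let $M$ be piecewise quadratic with $Z$ finite and $k=\ap(Z)\ge3$. Let $T$ be sufficiently large, $d\ge4^{\sqrt{\log T}}$, $R\ge2^{\sqrt{\log T}}$ and $n\ge Td^k$. Then every gradient oracle uses at least $Td^{k+1}\,2^{-O(\sqrt{\log T})}$ bits. If $Z$ is itself a progression, then $\tO(Td^{k+1})$ bits suffice.
\end{restatable}

Finally, the $G$-sampler of \cite[Theorem 1.5]{MWZ22} is stated for gradients whose length is stable under small relative perturbations. For the scalar form of this condition we find the optimal space in closed form. Here $\phi$ plays the role of $|\psi|$.

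\begin{restatable}{theorem}{thmsmooth}\label{thm:smooth}
Let $\phi$ be even, zero at $0$ and positive elsewhere, with $\phi(s)\le C_\phi\,\phi(t)$ whenever $0<t/2\le s\le2t$. The optimal space of a sampler for $\phi$ is $\tT(\min(nd,\,Td^2K))$, where
\[K=\sup\left\{\frac{\phi(s)}{\phi(t)}\min\left(1,\frac{t^2}{s^2}\right)\;:\;s,t\in(0,2R],\ s\le2\sqrt d\,t\right\}.\]
\end{restatable}

Our upper bounds serve to show that the lower bounds are tight, and we make no claim about their running time. For other finite zero sets, such as $\{0,\pm2,\pm5\}$, we leave the gap in part 2 of Theorem~\ref{thm:zeros} open.

\subsection{Our Techniques}
\paragraph{Isolation.}
We first reduce the space complexity of every loss to one extremal quantity. It is the largest number $I_\phi$ of rows such that each of them outweighs all the others together at some query. Up to a logarithm, this is the worst-case total sensitivity in the sense of~\cite{LS10}. We show that the optimal space is essentially $Td\cdot I_\phi$. The algorithm combines exponential scaling~\cite{Coh97,JW18} with the eviction of rows of low sensitivity used in~\cite{MWZ22}.

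For monotone losses of growth degree $p$, Musco, Musco, Woodruff and Yasuda~\cite{MMWY22} bound the total sensitivity by $O(d^{\max(1,p/2)}\log n)$. Hinge and logistic losses are known not to admit small coresets in general~\cite{YCRM15,MSSW18}, and our bound for intervals has the same cause. Weights with several isolated zeros are covered by neither line of work.

\paragraph{Matrices with few distinct entries.}
The residuals of isolated rows form a matrix of rank at most $d+1$ whose off-diagonal entries are close to $Z$. The exact version of this condition is classical. Our example for progressions is the extremal family for the theorem of Ray-Chaudhuri and Wilson~\cite{RW75}. Bukh~\cite{Buk17} showed that, for a constant diagonal and off-diagonal entries exactly in a given set, integer relations among the entries decide whether the size can be superlinear in the rank; see~\cite{RY26} for recent work over finite fields. The idea that arithmetic should matter comes from Bukh's work. Our matrices, however, have an arbitrary diagonal and only approximate entries, and algebraic arguments such as conjugating the entries do not tolerate errors.

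\paragraph{Separating independent zeros.}
Round the off-diagonal entries to $Z$ and write the result as $\sum_s\theta_s\X_s$ with integer matrices $\X_s$. This one combination is close to low rank, up to its diagonal. We prove that each $\X_s$ separately has low rank, exactly, once its diagonal is chosen correctly. To do so, we scale the combination so that all its coefficients are nearly integers. The nearby integer matrix has large minors of absolute value below $1$, so these minors vanish. The entries of the $\X_s$ satisfy equations of degree at most three, however large $m$ is, and this limits the size to $O(d^3)$.

\paragraph{Arbitrary unbiased estimators.}
For Theorem~\ref{thm:oracle}, we attach a random sign vector to every row and recover these vectors as Fourier coefficients of the gradient. Fourier analysis on the cube was used for subspace sketch lower bounds by Li, Wang and Woodruff~\cite{LWW21}. The closest argument is that of Li~\cite{Li26}, who also attaches sign vectors and decodes by Parseval's identity. There, groups of rows lie in nearly orthogonal subspaces, which allows at most about $d$ groups for losses of subquadratic growth. We instead overlap the groups along a Reed--Solomon code, as in~\cite{KS64}. All interference then lands on zeros of $\psi$, and nearly $d^k$ groups fit.

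\subsection{Applications}
In this section $n$ is large enough that storing the input is not the cheaper option, except where the bound is $nd$.

\paragraph{$L_p$ regression.}
For $p>1$ and $\phi(r)=|r|^{p-1}$, Theorem~\ref{thm:smooth} gives $\tT(Td^{\max(2,(p+1)/2)})$. Quadratic space is therefore possible exactly when $p\le3$.

\paragraph{Cauchy and Geman--McClure estimators.}
Here $\phi(r)$ is $|r|/(1+r^2)$ and $|r|/(1+r^2)^2$. The optimal space is $\tT(Td^2R)$ and $\tT(Td^2R^3)$ respectively, so it grows polynomially with the radius of the search space.

\paragraph{Tukey, Hampel and support vector regression.}
These derivatives vanish on an interval. By Theorem~\ref{thm:general} and Lemma~\ref{lem:examples}, both samplers and gradient oracles need $\Omega(nd)$ bits, already for a constant number of steps.

\subsection{Preliminaries}\label{sec:prelim}
The loss and an approximation factor $\kappa\ge2$ are fixed, and all constants may depend on them. We assume $T\le n$, $C\log n\le d\le n$ and $C\le R\le n^{O(1)}$ for a sufficiently large constant $C$. Logarithms are base $2$, and tildes hide powers of $\log n$. The input has at most $n$ rows. They satisfy $\|\a_i\|_2\le1$ and $|b_i|\le R$, with all entries multiples of $2^{-B}$, where $\log n\le B=O(\log n)$. A query is any $\x\in\mathbb{R}^d$ with $\|\x\|_2\le R$.

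For a weight function $\phi:\mathbb{R}\to[0,\infty)$ and $\nu\in\{1,2\}$, put
\[w_i(\x)=\|\a_i\|_2^\nu\,\phi(\ip{\a_i}{\x}-b_i),\qquad W(\x)=\sum_i w_i(\x).\]
Gradients correspond to $\nu=1$ and $\phi=|\psi|$, and Hessians to $\nu=2$ and $\phi=|M''|$. A sketch reads the stream and then answers queries $\x_1,\ldots,\x_T$, each of which may depend on earlier answers. Its space is the number of bits it retains after each row. Computation and random bits are free.

\begin{definition}
A sketch is a \emph{sampler} if, for every input and query strategy, its answers are within total variation distance $1/10$ of those of a process of the following kind. Whenever $W(\x_t)>0$, the process picks an index $i_t$ with $\Pr[i_t=i\mid\text{past}]\le\kappa w_i(\x_t)/W(\x_t)$ for all $i$. It then returns a unit vector $\v$ with $|\ip{\v}{\a_{i_t}}|\ge0.9\|\a_{i_t}\|_2$.
\end{definition}
\begin{definition}
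A sketch is a \emph{gradient oracle} if, in the same sense, its answers are within distance $1/10$ of vectors $\g_t$ with $\mathbb{E}[\g_t\mid\text{past}]=\nabla\mathcal{L}(\x_t)$ and $\mathbb{E}[\|\g_t\|_2^2\mid\text{past}]\le\kappa W(\x_t)^2$.
\end{definition}

Both definitions ask for less than~\cite{MWZ22} does. A sampled gradient with relative error at most $0.4$ yields a valid $\v$. The optimal variance is $W^2-\|\nabla\mathcal{L}\|_2^2$, and variance within a factor $\kappa$ of it implies our second moment bound.

If an oracle is asked the same query $T$ times, the errors of the $\g_t$ are uncorrelated. By Markov's inequality, the mean $\bar\g$ of its answers satisfies
\begin{equation}\label{eq:mean}
\Pr\left[\|\bar\g-\nabla\mathcal{L}(\x)\|_2\le\sqrt{10\kappa/T}\;W(\x)\right]\ge0.8.
\end{equation}

We use three standard facts about matrices; see~\cite{Alo09,LSS08}. Square brackets denote entrywise application of a function, and $\|\cdot\|_*$ is the sum of the singular values.
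\begin{itemize}
\item[(F1)] A strictly diagonally dominant matrix is nonsingular. Every nonzero square matrix has $\rank\X\ge(\operatorname{tr}\X)^2/\|\X\|_F^2$.
\item[(F2)] If $\X_1,\ldots,\X_m$ have rank at most $r$ and $P$ is a polynomial of degree at most $D$, then $P[\X_1,\ldots,\X_m]$ has rank at most $\binom{mr+D}{D}$.
\item[(F3)] Let $\gamma_2(\X)$ be the minimum of $\max_{i,j}\|\u_i\|_2\|\v_j\|_2$ over factorizations $X_{ij}=\ip{\u_i}{\v_j}$. This is a norm. It is submultiplicative under entrywise products, does not increase on submatrices, and is at most the largest Euclidean norm of a row. An $h\times h$ matrix has $\|\X\|_*\le h\gamma_2(\X)$.
\end{itemize}

\section{\texorpdfstring{$G$}{G}-Sampler Space Bounds}
In this section, we reduce the space complexity of an arbitrary weight function to a question about matrices, and then answer that question for smooth weights.

\subsection{Isolation}
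\begin{definition}
A \emph{residual matrix} is a square matrix $Q_{ij}=\ip{\a_j}{\x_i}-b_j$ formed from valid rows and queries. It is \emph{$\delta$-isolating} for $\phi$ if $\sum_{j\ne i}\phi(Q_{ij})<\delta\,\phi(Q_{ii})$ for all $i$. Let $I_\phi$ be the largest size of a $1$-isolating residual matrix. Let $I_\phi^-$ be the same quantity with $(d,R,B)$ replaced by $(\lfloor d/2\rfloor,R/2,B-1)$.
\end{definition}
Every residual matrix has $\rank\Q\le d+1$ and $\gamma_2(\Q)\le2R$.

\begin{lemma}\label{lem:thin}
For $\delta\le\delta'$, a $\delta'$-isolating matrix of size $N$ has a $\delta$-isolating principal submatrix of size at least $\delta N/(4\delta')$.
\end{lemma}
\begin{proof}
Keep each index independently with probability $\delta/(2\delta')$. By Markov's inequality, a kept index satisfies the required inequality with probability at least $1/2$. Discard those that do not, and take expectations.
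\end{proof}
In particular, changing $\phi$ by bounded factors changes $I_\phi$ by a bounded factor.

\begin{lemma}\label{lem:upper}
There are a one-pass sampler and a one-pass gradient oracle that use $O(Td\,I_\phi\log^4n)$ bits.
\end{lemma}
\begin{proof}
We describe a structure for one query. Ignore rows with $\a_i=0$. Give each row an independent standard exponential variable $e_i$, and abort if $e_i\notin[n^{-4},n^4]$. Store the arriving row together with the power of two $\bar e_i\in(e_i/2,e_i]$. Let $L=\Theta(\log^2n)$. After each arrival, delete stored rows one at a time for as long as some stored $i$ satisfies
\[\frac{w_i(\x)}{\bar e_i}\le\frac1L\sum_{j\text{ stored}}\frac{w_j(\x)}{\bar e_j}\qquad\text{for all queries }\x.\]

Every remaining row has a query that violates this inequality. Split these rows into $O(\log n)$ classes, in each of which $\|\a_i\|_2^\nu/\bar e_i$ varies by a factor of at most $2$. A class and its queries form a $2L$-isolating matrix, so the class has at most $8LI_\phi$ rows by Lemma~\ref{lem:thin}. The structure thus takes $O(dI_\phi\log^4n)$ bits.

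Fix $\x$ with $W=W(\x)>0$. Let $\xi_j=e_j/w_j(\x)$, and let $\xi=\xi_{i^*}$ be the minimum over all input rows. Then $\Pr[i^*=i]=w_i(\x)/W$, and $\xi$ is exponential with rate $W$ and independent of $i^*$. Row $i^*$ is never deleted if $\sum_j\xi/\xi_j<L/2$.

We have $\xi W\le4\ln n$ except with probability $n^{-4}$. Condition on such a $\xi$ and on $i^*$, and put $\mu_j=\xi w_j(\x)$. By memorylessness, for $j\ne i^*$ we have $\xi/\xi_j=\mu_j/(\mu_j+e'_j)$ with independent standard exponentials $e_j'$. These terms lie in $[0,1]$ and have mean at most
\[\mu_j\ln(1+1/\mu_j)+\mu_j\le(\mu_j+1/n)(1+\ln(1+n)).\]
The means sum to $O(\log^2n)$. By a Chernoff bound, the structure aborts or loses $i^*$ with probability $O(n^{-3})$. At query time we redraw each stored $e_i$ from its law given $\bar e_i$. This preserves the joint distribution and lets us compute $i^*$ and $\xi$.

Use three fresh structures for each query, so that they are independent of it. All $3T$ structures succeed with probability $1-O(n^{-2})$. The sampler returns the direction of the first winner. The oracle returns that row's normalized gradient times $\widehat W=2/(\xi^{(1)}+\xi^{(2)}+\xi^{(3)})$, or zero if all stored weights vanish. The denominator has a Gamma distribution, which gives $\mathbb{E}\widehat W=W$ and $\mathbb{E}\widehat W^2=2W^2$.
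\end{proof}

For the lower bounds, let $d'$ be the power of $4$ in $(d/8,d/2]$. A \emph{payload} is a uniformly random vector in $\{\pm1/\sqrt{d'}\}^{d'}$. Unused coordinates are padded with zeros.

\begin{lemma}\label{lem:lower}
Every sampler uses $\Omega(d\min(n,TI_\phi^-))$ bits. If $T\ge1000\kappa$, every gradient oracle uses $\Omega(d\min(n,I_\phi^-))$ bits.
\end{lemma}
\begin{proof}
Let $\delta=1/(100\kappa)$. Put $\ell=T$ for samplers and $\ell=1$ for oracles. By Lemma~\ref{lem:thin}, there are $(\a_i,b_i,\x_i)_{i\le N}$, valid for the reduced parameters, that form a $\delta$-isolating matrix with $N\ell\le n$ and $N\ell=\Omega(\min(n,\ell I_\phi^-))$. Group $i$ of the input consists of $\ell$ rows $\frac12(\a_i,\z)$ with label $b_i$ and independent payloads $\z$. All row norms lie in $[1/2,1/\sqrt2]$. At the query $(2\x_i,0)$, the rows of group $i$ have equal weight, and the other groups together have at most $2\delta$ times the weight of group $i$.

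Say that a unit vector $\v$ \emph{reveals} $\z$ if $|\ip{\v}{(0,\z)}|\ge1/4$. A valid sampler answer for a row reveals its payload, because $0.9\sqrt{1+s^2}-s>1/4$ for $s=\|\a_i\|_2\le1$. We claim that repeating the query $(2\x_i,0)$ yields a list $V_i$ of at most $T$ unit vectors that, with probability at least $3/4$, reveals at least $h$ payloads of group $i$, for an integer $h=\Omega(\ell)$.

For a sampler, take the first $T'=\lceil T/(100\kappa)\rceil$ answers. In the ideal process, each of these steps fails to pick a new row of group $i$ with probability at most $2\kappa\delta+\kappa(T'-1)/T\le0.03$. Markov's inequality gives the claim with $h=\lceil T'/2\rceil$. For an oracle, let $\g$ be the gradient of the single row in group $i$. By~\eqref{eq:mean}, $\|\bar\g-\g\|_2\le0.13\|\g\|_2$ with probability at least $0.8$. The direction of $\bar\g$ then reveals the payload, so we take $h=1$.

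If $V_i$ were independent of group $i$, Hoeffding's inequality and a union bound would give the same event probability at most $(2T^2e^{-d'/32})^h\le e^{-hd'/64}$. By data processing for relative entropy, the mutual information between $V_i$ and the payloads of group $i$ is at least $\frac34\cdot\frac{hd'}{64}-1=\Omega(\ell d)$. Given the random bits of the sketch, $V_i$ is a function of its memory. The groups are independent, so the memory carries $\Omega(N\ell d)$ bits of information about the input.
\end{proof}

Since one can also store the whole input, we have proved the following.
\begin{theorem}\label{thm:general}
For every weight function $\phi$, the optimal space of a sampler is $\Omega(d\min(n,TI_\phi^-))$ and $\tO(d\min(n,TI_\phi))$. The upper bound also holds for gradient oracles, and so does the lower bound when $T\ge1000\kappa$ is constant.
\end{theorem}

\subsection{Smooth Gradients}
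We need one construction, based on nearly orthogonal vectors.
\begin{lemma}\label{lem:gadget}
Let $s,t\in\mathbb{R}$ and $\eps\in(0,1]$. In dimension $O(\eps^{-2}\log n)$ there is an $n\times n$ residual matrix with diagonal $s$ and all other entries within $\eps|s-t|$ of $t$. Its labels are zero and its queries have norm at most $2(|t|+|s-t|)$.
\end{lemma}
\begin{proof}
Let $\ell=\Theta(\eps^{-2}\log n)$ be a power of $4$. By Hoeffding's inequality, there are $\u_1,\ldots,\u_n\in\{\pm\ell^{-1/2}\}^\ell$ with $|\ip{\u_i}{\u_j}|\le\eps$ for $i\ne j$. Take $\a_j=\frac12(1,\u_j)$ and $\x_i=2(t,(s-t)\u_i)$. These rows meet the precision requirement whenever $\ell\le d$.
\end{proof}

\thmsmooth*
\begin{proof}
By Theorem~\ref{thm:general}, it suffices to show $I_\phi\le64dK$ and $I_\phi^-=\tilde\Omega(\min(n,dK))$. Note that $K\ge1$.

If $I_\phi>64dK$, Lemma~\ref{lem:thin} gives a $(1/K)$-isolating matrix $\Q$ of size $N=16d$. Its diagonal entries are nonzero, so put $X_{ij}=Q_{ij}/Q_{ii}$. In each row, the entries with $|X_{ij}|<1/(2\sqrt d)$ have squares summing to at most $4$. Every other off-diagonal entry has $\min(1,X_{ij}^2)\le K\phi(Q_{ij})/\phi(Q_{ii})$. These bounds sum to less than $1$, and hence so do the squares. Thus $\|\X\|_F^2\le6N$, and (F1) gives $\rank\Q\ge N/6>d+1$, a contradiction.

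For the lower bound, choose $s,t$ at which the expression defining $K$ is at least $\min(K/2,n)$. Divide both by $16$, and divide $s$ further by a large constant times $\sqrt{\log n}$. This changes $\phi(s)/\phi(t)$ by a polylogarithmic factor. With $\lambda=\max(1,s/t)$ for the new values, we therefore have $\phi(s)/(\lambda^2\phi(t))=\tilde\Omega(\min(K,n))$.

Apply Lemma~\ref{lem:gadget} with $\eps=1/(2\lambda)$. The dimension is $O(\lambda^2\log n)\le d/4$, the queries have norm at most $R/2$, and the off-diagonal entries lie in $[t/2,3t/2]$. So a principal submatrix of size $\min(n,\lceil\phi(s)/(C_\phi\phi(t))\rceil)$ is $1$-isolating. Since $\phi(0)=0$, we may combine $\Omega(d/(\lambda^2\log n))$ copies on disjoint coordinates, which gives the bound.
\end{proof}

\section{Piecewise Quadratic Losses}
We now estimate $I_\phi$ in terms of the zero set.

\subsection{Intervals and Progressions}
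\begin{lemma}\label{lem:examples}
If $\phi\not\equiv0$ vanishes on an interval, then $I_\phi^-\ge n$. If $\phi(r_0+s\Delta)$ is zero for $s=0,\ldots,k-1$ and positive for $s=k$, then $I_\phi^-=\Omega(d^k)$.
\end{lemma}
\begin{proof}
For the first claim, use Lemma~\ref{lem:gadget} with $t$ inside the interval, $\phi(s)>0$, and $\eps$ a small constant. For the second, let $\beta$ be the largest power of two that is at most $(k+1)^{-1/2}$. For each $k$-subset $A$ of $[\lfloor d/2\rfloor-1]$, take the row $\beta(1,\mathbf{1}_A)$ with label $0$ and the query $\beta^{-1}(r_0,\Delta\mathbf{1}_A)$. The residuals are $r_0+|A\cap A'|\Delta$, so $\phi$ is positive exactly on the diagonal.
\end{proof}

For finite $Z$, write $\rho(r)=\dist(r,Z)$.
\begin{lemma}\label{lem:poly}
A polynomial $P$ of degree $k$ has $I_{|P|}=O(d^k)$. If $M$ is piecewise quadratic with $Z$ finite, then $I_{|\psi|}=O(I_\rho)$ and $I_\rho=O(d^{|Z|})$. The constants do not depend on $R$.
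\end{lemma}
\begin{proof}
If $\Q$ is $1$-isolating for $|P|$, then $P[\Q]$ is strictly diagonally dominant, and (F1) and (F2) give the first claim.

The one-sided slopes of $\psi$ at its zeros are nonzero, and $\psi$ is odd and eventually affine. So $|\psi|$ is within constant factors of either $\rho$ or $\min(1,\rho)$. A $1$-isolating matrix for $\min(1,\rho)$ has $\rho<1$ off the diagonal, and is therefore $1$-isolating for $\rho$. Hence $I_{|\psi|}=O(I_\rho)$.

Finally, a $1$-isolating matrix for $\rho$ is $1$-isolating for $\rho+\rho^{|Z|}$. This function is within constant factors of $|\prod_{z\in Z}(r-z)|$, so the first claim applies.
\end{proof}

\subsection{Independent Zeros}
We first show that an integer matrix close to low rank has low rank.
\begin{lemma}\label{lem:round}
There is an absolute constant $C_0$ with the following property. Let $\U$ be an integer matrix, and let $\V$ satisfy $\rank\V\le r$ and $\gamma_2(\V)\le A$, where $A\ge2$. If $h\ge C_0r\log A$ and every $h\times h$ submatrix of $\U-\V$ has $\gamma_2$ norm at most $3/4$, then $\rank\U<h$.
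\end{lemma}
\begin{proof}
Let $\U',\V'$ be corresponding $h\times h$ submatrices. By (F3), $\|\U'\|_*\le(A+1)h$. So the $r$ largest singular values of $\U'$ have product at most $((A+1)h/r)^r$. By Weyl's inequality, the other $h-r$ sum to at most $\|\U'-\V'\|_*\le3h/4$. Since $h\ge8r$, their mean is at most $6/7$. Therefore
\[|\det\U'|^{1/r}\le(A+1)\,\frac hr\left(\frac67\right)^{h/r-1}<1\]
for $C_0$ large. The determinant is an integer, so it is zero.
\end{proof}

Let $Z=\{0,\pm\theta_1,\ldots,\pm\theta_m\}$, with these $2m+1$ numbers distinct. Let $Y\subset\mathbb{Z}^m$ consist of $0$ and the signed standard basis vectors, so that $\y\mapsto\ip{\y}{\bt}$ maps $Y$ bijectively onto $Z$. The set $Y$ is the set of common real zeros of the polynomials
\begin{equation}\label{eq:cross}
y_s^3-y_s\quad(s\in[m]),\qquad y_sy_{s'}\quad(s\ne s').
\end{equation}
Given a residual matrix $\Q$ and $i\ne j$, let $\y_{ij}\in Y$ correspond to a point of $Z$ nearest to $Q_{ij}$. Let $\X_s$ hold the $s$-th coordinates of the $\y_{ij}$, with zeros on the diagonal. Then
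\begin{equation}\label{eq:split}
\Q=\sum_{s=1}^m\theta_s\X_s+\diag(\Q)+\E,
\end{equation}
where $\E$ has zero diagonal and $|E_{ij}|=\rho(Q_{ij})$ for $i\ne j$.

\begin{lemma}\label{lem:separate}
Let $\Q$ be a residual matrix of size $N$ that is $1$-isolating for $\rho$. Let $\p_1,\ldots,\p_m\in\mathbb{Z}^m$ be linearly independent, let $\tau_1,\ldots,\tau_m\in[1,\tau]$, and let $h\ge C_0(d+1)\log(2\tau R)$ be an integer. Suppose that for some $\Gamma>0$:
\begin{enumerate}
\item[(i)] every $h\times h$ submatrix of every $\X_s$ has $\gamma_2$ norm at most $\Gamma$;
\item[(ii)] $\|\p_l-\tau_l\bt\|_1\le1/(8\Gamma)$ for all $l$;
\item[(iii)] every row of $\E$ has $\ell_1$ norm at most $1/(8\tau)$.
\end{enumerate}
Then $N=O(h^3)$, with a constant depending only on $m$.
\end{lemma}
\begin{proof}
Let $\U_l$ be the integer matrix that equals $\sum_sp_{l,s}\X_s$ off the diagonal, and whose $i$-th diagonal entry is an integer nearest to $\tau_lQ_{ii}$. By~\eqref{eq:split},
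\[\U_l-\tau_l\Q=\sum_s(p_{l,s}-\tau_l\theta_s)\X_s+\mathbf{F}_l-\tau_l\E,\]
where $\mathbf{F}_l$ is diagonal with entries in $[-1/2,1/2]$. On any $h\times h$ submatrix, the three terms have $\gamma_2$ norm at most $1/8$, $1/2$ and $1/8$. Lemma~\ref{lem:round} gives $\rank\U_l<h$.

Since the $\p_l$ form a basis, for each $s$ some linear combination $\widetilde\X_s$ of the $\U_l$ agrees with $\X_s$ off the diagonal. It has rank at most $mh$. Let $\tilde\y_i\in\mathbb{R}^m$ list the $i$-th diagonal entries of $\widetilde\X_1,\ldots,\widetilde\X_m$. We count two kinds of indices.

First consider those with $\tilde\y_i\notin Y$. For each polynomial $P$ in~\eqref{eq:cross}, the matrix $P[\widetilde\X_1,\ldots,\widetilde\X_m]$ is diagonal, with entries $P(\tilde\y_i)$. By (F2), only $O(h^3)$ of these are nonzero. Summing over $P$, there are $O(h^3)$ indices of this kind.

Now consider those with $\tilde\y_i\in Y$. The matrix $\Q-\sum_s\theta_s\widetilde\X_s$ has rank $O(h)$ and equals $\E$ off the diagonal. At such an index, its diagonal entry has absolute value
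\[|Q_{ii}-\ip{\tilde\y_i}{\bt}|\ge\rho(Q_{ii})>\sum_{j\ne i}|E_{ij}|.\]
By (F1), the principal submatrix on these indices is nonsingular, so there are $O(h)$ of them.
\end{proof}

On a bounded domain, condition (i) holds with a constant $\Gamma$, and this makes the bound tight.
\begin{lemma}\label{lem:indep}
If $\theta_1,\ldots,\theta_m$ are linearly independent over $\mathbb{Q}$ and $R$ is constant, then $I_\rho=O(d^3)$.
\end{lemma}
\begin{proof}
Let $\Q$ be $\delta$-isolating for $\rho$, with $\delta\le1$. Since $\rho(Q_{ii})\le|Q_{ii}|\le2R$, the rows of $\E$ have $\ell_1$ norm at most $2R\delta$.

Let $f_s$ be the univariate polynomial of degree at most $2m$ with $f_s(\ip{\y}{\bt})=y_s$ for all $\y\in Y$. Since $\gamma_2(\Q)\le2R$, (F3) gives $\gamma_2(f_s[\Q])=O(1)$. The matrix $f_s[\Q]-\X_s$ has bounded diagonal. Its other entries are $O(|E_{ij}|)$, because $f_s$ is Lipschitz on bounded sets. Its rows therefore have bounded norm. It follows that $\gamma_2(\X_s)\le\Gamma$, where $\Gamma$ depends on $\bt$ and $R$ but not on $\delta$, $d$ or $\Q$.

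By Dirichlet's theorem on simultaneous approximation, there are pairs $(\p,\tau')\in\mathbb{Z}^m\times\mathbb{Z}_{\ge1}$ with $\|\p-\tau'\bt\|_1\le1/(16\Gamma)$ and $\tau'$ arbitrarily large. These vectors $\p$ span $\mathbb{R}^m$. Otherwise a nonzero integer vector $\mathbf{c}$ would be orthogonal to all of them. Then $\tau'\ip{\mathbf{c}}{\bt}$ would stay bounded, forcing $\ip{\mathbf{c}}{\bt}=0$, contrary to independence.

Fix $m$ such pairs with linearly independent $\p_l$, let $\tau$ be the largest multiplier, and set $\delta=1/(16R\tau)$. Lemma~\ref{lem:separate} applies with $h=O(d)$, so every $\delta$-isolating matrix has size $O(d^3)$. As $\delta$ is a constant, Lemma~\ref{lem:thin} finishes the proof.
\end{proof}

The constant $\Gamma$ can be chosen uniformly near $\bt$, and we left slack in (ii). So for each fixed $R$, the bound $I_\rho=O(d^3)$ holds on an open dense set of vectors $\bt$. In particular, the drop in the exponent also occurs for losses with rational breakpoints.

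\begin{lemma}\label{lem:sqrt}
If $\bt=(1,\sqrt2)$, then $I_{\min(1,\rho)}=\tO(d^{3.5})$ for every $R\le n^{O(1)}$.
\end{lemma}
\begin{proof}
Let $h=\lceil C_1d\log n\rceil$ for a large constant $C_1$. The entries of $\X_s$ lie in $\{0,\pm1\}$, so (i) holds with $\Gamma=\sqrt h$. The convergents $p/q$ of $\sqrt2$ satisfy $|p-q\sqrt2|<1/q$, and their denominators grow by a factor of at most $3$. Take two consecutive convergents with $8\sqrt h\le q\le\tau:=72\sqrt h$. The two vectors $(q,p)$ are linearly independent and satisfy (ii) with multipliers $q$. Also $h\ge C_0(d+1)\log(2\tau R)$ for $C_1$ large.

A matrix that is $1/(8\tau)$-isolating for $\min(1,\rho)$ is $1$-isolating for $\rho$ and satisfies (iii). Its size is thus $O(h^3)$, and Lemma~\ref{lem:thin} gives $I_{\min(1,\rho)}=O(\tau h^3)$.
\end{proof}

\thmzeros*
\begin{proof}
We apply Theorem~\ref{thm:general}. Part 1 follows from Lemma~\ref{lem:examples}. The same lemma gives the lower bound in part 2, since the term following a longest progression is not in $Z$. The upper bound in part 2 follows from Lemma~\ref{lem:poly}. In part 3, the lower bound holds because $\ap(Z)\ge3$, and the upper bound follows from Lemmas~\ref{lem:poly} and~\ref{lem:indep}. In part 4, $|\psi|$ is within constant factors of $\min(1,\rho)$, so Lemma~\ref{lem:sqrt} applies.
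\end{proof}

\section{SGD Lower Bound and Analysis}
A gradient oracle need not reveal any individual row, so Lemma~\ref{lem:lower} gives it no factor of $T$. We recover this factor from the fact that $\psi$ is not a polynomial along the progression. Let $Z$ be finite, and let $r_0,\ldots,r_0+(k-1)\Delta$ be a longest progression in it, with $\Delta>0$ and $k\ge3$. Put
\[H(s)=\psi(r_0+s\Delta),\qquad c_j=2^{-j}\sum_{s=0}^j(-1)^s\binom jsH(s).\]

\begin{lemma}\label{lem:coef}
For all sufficiently large $j$, we have $|c_j|=\Omega(2^{-j})$.
\end{lemma}
\begin{proof}
On the nonnegative integers, $H$ is an affine function plus a finitely supported function $H_0$. We have $H_0\ne0$, because $H(0)=H(1)=0\ne H(k)$. For $j\ge2$ the affine part contributes nothing. So $2^jc_j=\sum_s(-1)^sH_0(s)\binom js$, which is a fixed nonzero polynomial in $j$.
\end{proof}

\thmoracle*
\begin{proof}
The upper bound follows from Lemmas~\ref{lem:upper} and~\ref{lem:poly}. For the lower bound, set
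\[j=\lfloor\sqrt{\log T}\rfloor,\qquad\ell=2^{j-3},\qquad N=\ell^j,\]
so that $T2^{-5j-1}\le N\le T8^{-j}$. Choose a prime $q\in[d/(8j\ell),d/(4j\ell)]$. Since $d\ge4^j$, we have $q\ge j$, and we regard $[j]$ as a set of distinct points of $\mathbb{F}_q$. Let $\beta$ be the largest power of two that is at most $(j+2)^{-1/2}$.

\emph{The input.} We use one constant coordinate, a block of coordinates indexed by $[j]\times\mathbb{F}_q\times[\ell]$, and $d'$ payload coordinates. For each polynomial $f$ of degree less than $k$ over $\mathbb{F}_q$ and each $u\in[\ell]^j$, include the row
\[\a_{f,u}=\beta\Big(1,\ \sum_{s=1}^j\mathbf{e}_{s,f(s),u_s},\ \z_{f,u}\Big)\]
with label $0$, where the $\z_{f,u}$ are independent payloads. There are $q^kN\le n$ rows.

\emph{The queries.} For each $f$ and each $v\in\{0,1\}^{[j]\times[\ell]}$, let
\[\x_{f,v}=\beta^{-1}\Big(r_0,\ \Delta\sum_{s,t}v_{s,t}\,\mathbf{e}_{s,f(s),t},\ 0\Big).\]
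Its norm is $O(j\sqrt\ell)\le R$. The residual of row $(f',u)$ at this query is
\[r_0+\Delta\sum_{s:\,f'(s)=f(s)}v_{s,u_s}.\]
If $f'\ne f$, the sum has at most $k-1$ terms, so the residual lies in $Z$ and the gradient of the row vanishes. Since $|H(s)|=O(j)$ for $s\le j$, we get $W(\x_{f,v})\le W_0$ for a fixed $W_0=O(jN)$. The payload part of $\nabla\mathcal{L}(\x_{f,v})$ is $\beta\G_f(v)$, where
\[\G_f(v)=\sum_uH\Big(\sum_sv_{s,u_s}\Big)\z_{f,u}.\]
The characters $\chi_u(v)=(-1)^{\sum_sv_{s,u_s}}$ are orthonormal for uniform $v$. If $u'\ne u$, then $\chi_u$ involves a variable on which the term of $u'$ does not depend. Hence
\begin{equation}\label{eq:fourier}
\mathbb{E}_v[\chi_u(v)\G_f(v)]=c_j\z_{f,u}.
\end{equation}

\emph{Decoding.} Keep $O(\log T)$ independent copies of an oracle that uses $S$ bits. For each $(f,v)$, restart every copy from its state at the end of the stream and ask $\x_{f,v}$ a total of $T$ times. By~\eqref{eq:mean}, each mean is within $\eps=\sqrt{10\kappa/T}\,W_0$ of the gradient with probability at least $0.8$. Select a mean that is within $2\eps$ of more than half of the means, or zero if there is none, and project it onto the ball of radius $W_0$. The error is at most $3\eps$ with probability $1-1/T$, and at most $2W_0$ always. Dividing the payload part by $\beta$ gives an estimate with
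\[\mathbb{E}\|\widehat\G_f(v)-\G_f(v)\|_2^2=O(j^3N^2/T).\]

Define $\hat\z_{f,u}=c_j^{-1}\mathbb{E}_v[\chi_u(v)\widehat\G_f(v)]$. By~\eqref{eq:fourier}, Bessel's inequality and Lemma~\ref{lem:coef},
\[\frac1N\sum_u\mathbb{E}\|\hat\z_{f,u}-\z_{f,u}\|_2^2=O(4^jj^3N/T)=O(j^32^{-j})\le\frac1{10}.\]
A coordinate with the wrong sign contributes at least $1/d'$ to the squared error. We thus recover $q^kNd'$ independent uniform bits with average error probability at most $1/10$. By Fano's inequality, $S\log T=\Omega(q^kNd')$, and $q^kNd'\ge Td^{k+1}2^{-O(j)}$.
\end{proof}

\paragraph{A starting point fixed in advance.}
Our queries are chosen after the stream, as is the starting point in the SGD algorithm of~\cite{MWZ22}. The conflict with their Theorem 1.4 remains if SGD starts at the origin and the step sizes are announced beforehand.

Take $\psi_Z$ from Example~\ref{ex:stair} with $Z=\{0,\pm1,\ldots,\pm m\}$, and the oracle instance given by Lemmas~\ref{lem:examples} and~\ref{lem:lower}. All its gradients vanish at the origin, and all its queries are integer vectors of the same norm $2(m+1)/\beta$. Let $\eta$ be the least power of two that is at least this norm. To reach a query $\x$, the decoder appends the row $\x/\eta$ with label $\|\x\|_2^2/\eta\ge m+1$.

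At the origin only this row has a nonzero gradient, namely $-\x/\eta$. The optimal variance is zero, so a first step of size $\eta$ with variance within a constant factor of optimal lands exactly on $\x$. There the new row has gradient zero. Since $\psi_Z$ is Lipschitz, sufficiently small later steps change~\eqref{eq:mean} by less than the slack in the proof of Lemma~\ref{lem:lower}. A constant number of SGD steps therefore already needs $\Omega(d^{2m+2})$ bits when $n\ge d^{2m+1}$.

\appendix
\section{Second-Order Optimization}
The appendix of~\cite{MWZ22} samples $T$ Hessians, with probability proportional to their Frobenius norms, in $\tO(Td^p)$ space for a polynomial loss of degree $p$. In the worst case, this bound can be improved by a factor of $d$ and no more.

A noisy Hessian gives a valid answer in our sense. Suppose a matrix approximates a nonzero multiple of $\a\otimes\a$ with relative Frobenius error $\alpha\le0.09$. Let $\v$ be a unit vector maximizing the absolute value of its quadratic form. Then $\ip{\v}{\a}^2\ge(1-2\alpha)\|\a\|_2^2\ge0.81\|\a\|_2^2$. Conversely, the algorithm of Lemma~\ref{lem:upper} holds the sampled row exactly, so it can return the exact Hessian.

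\begin{corollary}
Let $p\ge3$ and $n\ge Td^{p-2}$. For every polynomial loss of degree $p$, Hessians can be sampled in $\tO(Td^{p-1})$ bits, and some polynomial of degree $p$ requires $\Omega(Td^{p-1})$ bits. For $M(r)=|r|^p$, the optimal space is $\tT(Td^{\max(2,p/2)})$. For the Huber loss it is $\tT(nd)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:general} with $\nu=2$ and $\phi=|M''|$. For polynomials, Lemma~\ref{lem:poly} gives $I_\phi=O(d^{p-2})$. Lemma~\ref{lem:examples} matches this when $M''$ has $p-2$ equally spaced real roots. For $|r|^p$, use Theorem~\ref{thm:smooth} with $K=\Theta(\max(1,d^{(p-4)/2}))$. The second derivative of the Huber loss vanishes on an interval, so Lemma~\ref{lem:examples} gives the last claim.
\end{proof}
\end{document}
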